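# Approximating Higher-Order Distances Beyond Linear Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that a nonlinear sketch for a norm can be exponentially smaller than every linear sketch. The norm is an $l_4$ norm applied after a fixed linear map of $\mathbb R^D$. Storing $O(\log\log D)$ bits about a vector $x$ suffices to decide, given any query $y$, whether $\|x-y\|\le 1$ or $\|x-y\|\ge 1+\epsilon$. Every linear projection needs $\Omega(\log D)$ real numbers, even if it is allowed a large constant approximation factor. No larger gap is possible, and the same gap occurs in $L_p$ for every $p>2$.

For a second fourth-order norm, the saving is a power of the dimension: $O(\sqrt D)$ bits suffice, while linear projections need $\Theta(D^{2/3})$ rows.

## 1 Introduction

Nearest neighbor classifiers and related learning methods keep a large collection of vectors and compare each new query against them. This paper considers *fourth-order distances*, meaning norms whose fourth power is a polynomial. The basic example, for $x,y\in\mathbb R^D$ and a fixed matrix $A$ with rows $a_j$, is

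$$\|A(x-y)\|_4^4=\sum_j\langle a_j,x-y\rangle^4. \tag{1}$$

When $D$ is large, the usual remedy is to store a random linear projection of each vector. Li, Mahoney and She [15] proposed a *nonlinear* alternative for the $l_4$ distance. They project the coordinatewise powers $x,x^2,x^3$ and store exact "margins" such as $\sum_i x_i^4$. Their work raises the question of how much nonlinearity can save when the distance is a norm.

### 1.1 Storing a Vector for Distance Queries

Fix a norm on $\mathbb R^D$ and a factor $\alpha>1$. The **$\alpha$-threshold problem** is to answer "near" if $\|x-y\|\le1$ and "far" if $\|x-y\|\ge\alpha$. Other thresholds follow by scaling. The vectors $x$ and $y$ are arbitrary.

An **$s$-bit sketch** is a random map $x\mapsto \mathrm{sk}(x)\in\{0,1\}^s$ together with a decoder. The decoder sees $\mathrm{sk}(x)$, the query $y$, and the random choices. It must be correct with probability at least $2/3$ on each pair. This is the asymmetric model used in similarity search [6], or equivalently one-way communication with public coins.

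A **linear sketch with $k$ rows** stores $Sx$ instead, where $S$ is a random $k\times D$ matrix. The distribution of $S$ may be tailored to the norm, $Sx$ is kept with unlimited precision, and the decoder is unrestricted. All maps are assumed jointly measurable.

Throughout, $z=y-x$, $|\cdot|$ is the Euclidean norm, $\log$ has base 2, and $C$ denotes absolute constants.

### 1.2 Linear Projections for $l_p$ Distances

For $p\le2$, normal or stable projections achieve the factor $1+\epsilon$ with $O(\epsilon^{-2})$ rows [11, 9]. For $p>2$, every sketch of $l_p^D$ needs $\Omega(D^{1-2/p})$ bits [3], and linear sketches match this up to logarithmic factors [10]. So at constant accuracy, the plain $l_p$ distance leaves little room for nonlinear methods.

### 1.3 Are Linear Projections Always Enough?

Several results suggest that they might be. Algorithms for long turnstile streams can be replaced by linear sketches [16], and so can protocols with many players under modular updates [8]. Kallaugher and Price [12] separated streaming from linear sketching when the stream is restricted, but their problems are not norms. Kannan et al. [13] raised the two-player question over $\mathbb F_2$.

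The closest result for norms is due to Andoni, Krauthgamer and Razenshteyn [1]. Combined with [9], their theorem converts any $s$-bit sketch with factor $\alpha$ into a linear sketch with $O(1)$ rows and factor $O(s\alpha)$. It does not say how many rows are needed to keep the factor $O(\alpha)$. This matters because the strongest lower bounds for many norms, such as the Schatten norms [17, 21], are proved for linear sketches.

At constant accuracy and failure probability, we know of no earlier norm for which nonlinear sketches are superpolynomially smaller than linear ones, or smaller by a factor $D^{\Omega(1)}$.

### 1.4 Main Results

**Theorem 1** *For every sufficiently large $D$, there is a matrix $A$ with the following property. Let $2\le\alpha\le\log D$ and $1/\log D\le\epsilon\le1$, and define a norm on $\mathbb R^D$ by*

$$\|z\|_A^4=\frac{|z|^4}{(2\alpha)^4}+\|Az\|_4^4. \tag{2}$$

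*(a) The $(1+\epsilon)$-threshold problem has a sketch of $O(\alpha^4\epsilon^{-2}\log\log D)$ bits.*

*(b) Every linear sketch for the $\alpha$-threshold problem has more than $\frac12\log D$ rows.*

The norm (2) is itself of the form (1), since $3|z|^4=E\langle r,z\rangle^4+2\sum_i z_i^4$ for a random sign vector $r$. For fixed $\alpha$ and $\epsilon$, an $s$-bit sketch thus achieves what no linear sketch with $2^{o(s)}$ rows can. Conversely, $O(2^s)$ rows always suffice (Theorem 3 in Section 5.2). Hence **the worst-case cost of making an $s$-bit sketch of a norm linear is $2^{\Theta(s)}$ rows.**

Both sizes in Theorem 1 are small compared with $D$. The next theorem shows that the saving is not limited to logarithmic factors.

**Theorem 2** *There is a constant $\epsilon_0>0$ such that, for every sufficiently large $D=3n+1$, some fourth-order norm on $\mathbb R^D$ has the following properties.*

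*(a) For $0<\epsilon\le1$, the $(1+\epsilon)$-threshold problem has a sketch of $O(\epsilon^{-2}\sqrt D)$ bits.*

*(b) The smallest linear sketch for the $(1+\epsilon_0)$-threshold problem has $\Theta(D^{2/3})$ rows.*

### 1.5 The Proposed Approach

The errors of the estimators in [15] depend on the sizes of $x$ and $y$, and not only on their distance. That paper identifies nearly identical vectors as the difficult case and improves it by letting errors cancel. We use the same ingredients (powers, margins and cancellation) after moving the origin.

A few stored bits let the decoder recover a random *center* $c$ for which $U=x-c$ is Gaussian noise. The encoder then knows $U$, and the decoder knows $y-c=U+z$. A normal random projection also yields a noisy copy of $z$. The difference is that **here the encoder knows the noise**. It can therefore store information about $F(U)$ for a nonlinear function $F$, and the decoder can work with

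$$F(U+z)-F(U). \tag{3}$$

Effects caused by the noise alone cancel in (3). For Theorem 1, $F$ is a vector of thresholded squares, and what cancels is the set of coordinates that look large by accident. For Theorem 2, $F$ is a cubic margin, and what cancels is the dominant term of the variance.

## 2 Two Baseline Algorithms Using Normal Projections

### 2.1 One-Bit Projections for the $l_2$ Distance

We will use the following known estimator [19, 18].

**Lemma 1** *Let $0<\eta\le1$. One can store $O(\eta^{-2})$ bits about a vector $u$, of any dimension, so that a decoder holding $v$ outputs a number in $[0,4]$ that is within $\eta$ of $\min\{|u-v|^2,4\}$ with probability at least $0.99$.*

***Proof:*** Let $g$ be standard normal and $\phi$ uniform on $[0,2\pi)$. Store a random sign with conditional mean $\cos(\langle g,u\rangle+\phi)$. Its product with $2\cos(\langle g,v\rangle+\phi)$ is bounded and has mean $e^{-|u-v|^2/2}$. Average $O(\eta^{-2})$ independent copies, clip the result to $[e^{-2},1]$, and apply $-2\ln(\cdot)$, which is Lipschitz on this interval. □

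### 2.2 Plug-In Estimators

Let $G$ be a $k\times D$ standard normal matrix. From $Gx$ and $y$, the decoder can form

$$\hat z=\tfrac1kG^TGz,\qquad E(\hat z)=z,\qquad \mathrm{Cov}(\hat z)=\tfrac1k\left(|z|^2I+zz^T\right)\preceq\tfrac{2|z|^2}{k}I. \tag{4}$$

To find the large coordinates of $Az\in\mathbb R^N$ from $A\hat z$, all $N$ errors should be small at once. The usual union bound takes $k$ of order $\log N$.

We can also substitute into a polynomial. Call a $p$-linear form $T$ *bounded* if $|T(v_1,\dots,v_p)|\le|v_1|\cdots|v_p|$ for all arguments.

**Lemma 2** *Let $T$ be a bounded $p$-linear form on $\mathbb R^D$. Let $W_1,\dots,W_p$ be independent and centered, with covariances at most $\sigma^2I$. For $J\subseteq\{1,\dots,p\}$, let $T_J$ be the value of $T$ with $W_i$ in each slot $i\in J$ and $z$ in the other slots. Then $E(T_JT_{J'})=0$ for $J\ne J'$. If $J$ has $m\ge1$ elements, then $E(T_J)=0$ and*

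$$E(T_J^2)\le\sigma^{2m}D^{m-1}|z|^{2(p-m)}. \tag{5}$$

***Proof:*** Both $T_JT_{J'}$ and $T_J$ are linear in some $W_i$, so their means vanish. Fixing $z$ in the slots outside $J$ leaves an $m$-dimensional array. It consists of $D^{m-1}$ fibers, each of Euclidean norm at most $|z|^{p-m}$. The tensor $\bigotimes_{i\in J}W_i$ has covariance at most $\sigma^{2m}I$, which gives (5). □

Take $p$ independent copies $\hat z_i=z+W_i$ of (4). Then $T(\hat z_1,\dots,\hat z_p)=\sum_JT_J$ is unbiased for $T(z,\dots,z)$, and

$$\mathrm{Var}\left(T(\hat z_1,\dots,\hat z_p)\right)\le|z|^{2p}\sum_{m=1}^{p}\binom pm\frac{2^mD^{m-1}}{k^m}. \tag{6}$$

So $O_p(\eta^{-2}D^{1-1/p})$ rows give error $\eta|z|^p$ with probability $0.99$. The exponent is set by the term $m=p$, in which every slot holds noise.

## 3 The Proposed Algorithms

### 3.1 Agreeing on a Random Center

The next lemma is a one-shot form of coding with side information [20]. It is a special case of known correlated sampling schemes [5, 14], and we include the short proof.

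**Lemma 3** *Let $\rho,\sigma>0$. An encoder holding $x$ can choose a point $c$ and store $b=\lceil1.5\rho^2/\sigma^2\rceil+16$ bits so that $U=x-c$ is exactly $N(0,\sigma^2I)$, and a decoder holding any $y$ with $|y-x|\le\rho$ recovers $c$ with probability at least $0.99$.*

***Proof:*** Let $\gamma$ be the density of $N(0,\sigma^2I)$. The shared randomness is a Poisson process $\{(c_i,t_i)\}$ on $\mathbb R^D\times(0,\infty)$ with Lebesgue intensity. Each point carries an independent uniform $b$-bit label. The encoder chooses the point minimizing $t_i/\gamma(x-c_i)$ and stores its label.

The pairs $\left(x-c_i,\ t_i/\gamma(x-c_i)\right)$ form a Poisson process with intensity $\gamma(u)\,du\,d\tau$. Hence the chosen pair $(U,\tau)$ has $U\sim\gamma$, and $\tau$ is an independent exponential variable with mean 1.

Put $L=200e^{\rho^2/\sigma^2}$. The decoder lists the points with $t_i\le L\gamma(y-c_i)$ and selects one with the stored label. The chosen point is missing from the list only if $\tau\gamma(U)/\gamma(U+z)>L$. This variable has mean $e^{|z|^2/\sigma^2}$, so by Markov's inequality the probability is at most $1/200$. The list has expected length $L$, and the labels are independent of the points. So another listed point has the same label with probability at most $L2^{-b}\le1/200$. □

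### 3.2 Using the Center and Thresholded Squares

Let $R=\lceil\log^2D\rceil$, $N=RD$, and $m=\lfloor D^{1/3}\rfloor$. We call an $N\times D$ matrix $A$ *regular* if

$$0.9\le|a_j|\le1.1,\qquad|\langle a_i,a_j\rangle|\le D^{-1/3}\ \ (i\ne j),\qquad\|A\|_{op}^2\le9R. \tag{7}$$

Given $\rho>0$ and $0<\eta\le1$, set

$$\theta=\eta\rho,\qquad\sigma^2=\frac{\theta^2}{10\ln(2R/\eta)},\qquad\psi(u)=\left(\max\{|u|-\theta,0\}\right)^2. \tag{8}$$

Define $\Psi(v)\in\mathbb R^N$ by $\Psi(v)_j=\psi(\langle a_j,v\rangle)$. Our estimator of $\|Az\|_4^2$ is the Euclidean length of

$$w=\Psi(y-c)-\Psi(x-c)=\Psi(U+z)-\Psi(U). \tag{9}$$

The noise level in (8) involves $\ln R$ rather than $\ln N$. Many coordinates of $AU$ therefore exceed $\theta$, and $\Psi(U+z)$ alone would be useless. Their contributions nearly cancel in (9).

**Lemma 4** *Suppose $A$ is regular, $|z|\le\rho$, $\eta^2\ge R/m$, and $U\sim N(0,\sigma^2I)$. Then*

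$$E\left(|w|-\|Az\|_4^2\right)^2\le C\eta^2\rho^4. \tag{10}$$

***Proof:*** Write $t_j=\langle a_j,z\rangle$ and $u_j=\langle a_j,U\rangle$. By the triangle inequality, the left side of (10) is at most $\sum_jE(w_j-t_j^2)^2$. We split each term according to the size of $u_j$.

*Small noise.* If $|u_j|\le\theta$, then $\psi(u_j)=0$, and $\sqrt{\psi(u_j+t_j)}$ lies between $\max\{|t_j|-2\theta,0\}$ and $|t_j|$. Thus

$$(w_j-t_j^2)^2\le\min\{t_j^4,\ 16\theta^2t_j^2\}.$$

By (7) and Gershgorin's theorem, the Gram matrix of any $m$ rows has norm at most 3. So the $m$ largest values of $t_j^2$ sum to at most $3\rho^2$, and each remaining value is at most $3\rho^2/m$. Also $\sum_jt_j^2\le9R\rho^2$. The total contribution of this case is at most

$$48\theta^2\rho^2+27R\rho^4/m\le75\eta^2\rho^4.$$

*Large noise.* Since $|\psi'(u)|\le2|u|$, we always have

$$|w_j-t_j^2|\le|t_j|\left(2|u_j|+3|t_j|\right). \tag{11}$$

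The variance of $u_j$ is at most $1.21\sigma^2$, so (8) gives $\Pr(|u_j|>\theta)\le(\eta/R)^4$. Moreover $\sigma\le\rho$ and $|t_j|\le1.1\rho$. By (11) and the Cauchy–Schwarz inequality, this case contributes at most

$$\sum_jt_j^2\cdot C\rho^2(\eta/R)^2\le9C\eta^2\rho^4.\qquad\square$$

***Proof of Theorem 1(a):*** We prove it for every regular $A$. Write $\|z\|_A^4=X^2+Y$, where $X=|z|^2/(2\alpha)^2$ and $Y=\|Az\|_4^4$. Take $\rho=4\alpha$ and $\eta=c_0\epsilon/\alpha^2$ for a small absolute constant $c_0$. Then $\eta^2\ge R/m$ for large $D$. The sketch has three parts, which use independent randomness:

1. The sketch of Lemma 1 for $x/(2\alpha)$, with accuracy $\epsilon/20$.
2. The label of the center from Lemma 3, with $\sigma$ as in (8).
3. The sketch of Lemma 1 for $\Psi(x-c)$, with accuracy $\epsilon/20$.

Its size is $O(\eta^{-2}\ln(2R/\eta))=O(\alpha^4\epsilon^{-2}\log\log D)$.

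The decoder compares part 1 with $y/(2\alpha)$ to obtain $\hat X$. It recovers $c$ and compares part 3 with $\Psi(y-c)$ to obtain $\hat Y$, setting $\hat Y=0$ if no center is found. It answers "near" if $\hat X^2+\hat Y\le1+2\epsilon$.

If $X>4$, the pair is not near. With probability $0.99$ we have $\hat X^2>15$, and the answer is "far".

If $X\le4$, then $|z|\le\rho$. For small $c_0$, Lemma 4 gives $\big||w|-\sqrt Y\big|\le\epsilon/20$ with probability $0.99$. All steps succeed with probability at least $0.96$, and then

$$|\hat X^2-X^2|\le\tfrac{8\epsilon}{20},\qquad|\hat Y-\min\{Y,4\}|\le\tfrac{5\epsilon}{20}.$$

The quantity $X^2+\min\{Y,4\}$ is at most 1 for near pairs and at least $1+3\epsilon$ for far pairs, so the answer is correct. □

### 3.3 Using the Center and a Margin

Let $T$ be a bounded $p$-linear form on $\mathbb R^D$, with $p\ge2$, and suppose $|z|\le\rho$. Apply Lemma 3 to the repeated vector $(x,\dots,x)\in\mathbb R^{pD}$, with radius $\sqrt p\,\rho$ and $\sigma^2=\rho^2/k$. This takes $O(pk)$ bits. The encoder now holds independent noises $U_1,\dots,U_p$, and the decoder holds the vectors $U_i+z$. The encoder also stores the margin $T(U_1,\dots,U_p)$. The estimator is

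$$\hat T=T(U_1+z,\dots,U_p+z)-T(U_1,\dots,U_p). \tag{12}$$

**Lemma 5**

$$E(\hat T)=T(z,\dots,z),\qquad\mathrm{Var}(\hat T)\le\rho^{2p}\sum_{m=1}^{p-1}\binom pm\frac{D^{m-1}}{k^m}. \tag{13}$$

*Consequently, for $0<\eta\le1$, a sketch of $O_p(\eta^{-2}D^{1-1/(p-1)})$ bits gives error at most $\eta\rho^p$ with probability $0.98$.*

***Proof:*** In the notation of Lemma 2, $\hat T$ is the sum of $T_J$ over all proper subsets $J$. This gives (13). With $k=O_p(\eta^{-2}D^{1-1/(p-1)})$, Chebyshev's inequality gives error at most $\eta\rho^p/2$ with probability $0.99$.

On this event, the margin is within $2\rho^p$ of the first term of (12), which the decoder knows. So it suffices to round the margin to a multiple of $\eta\rho^p/2$ and store the resulting integer modulo $\lceil8/\eta\rceil+3$. □

Compared with (6), the term $m=p$ has disappeared.

To obtain a norm, write $z=(z_0,u,v,w)\in\mathbb R\times(\mathbb R^n)^3$. For a bounded trilinear form $T$ on $\mathbb R^n$, define

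$$\|z\|_T^4=|z|^4+z_0\,T(u,v,w). \tag{14}$$

The second term is at most $|z|^4/16$ in absolute value. Its second derivative in a direction $h$ is twice a sum of six terms, each at most $|h|^2|z|^2/4$ in absolute value. The second derivative of $|z|^4$ is at least $4|h|^2|z|^2$. Hence (14) is convex, even, homogeneous and positive away from zero, so $\|\cdot\|_T$ is a norm.

***Proof of the upper bounds in Theorem 2:*** We prove them for every norm (14). Estimate $\min\{|z|^2,4\}$ by Lemma 1, and answer "far" if the estimate exceeds 3. This handles the case $|z|>2$ and does not reject a near pair.

When $|z|\le2$, recover $z_0$ by modular rounding as in Lemma 5, and estimate $T(u,v,w)$ by Lemma 5 with $p=3$. Take all three accuracies to be a small constant times $\epsilon$. Then (14) is known within $\epsilon$, and we compare it with $1+2\epsilon$. The total size is $O(\epsilon^{-2}\sqrt D)$ bits.

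For a linear sketch, measure $z_0$ directly, estimate $|z|^2$ by normal projections, and estimate $T(u,v,w)$ by (6). This takes $O(\epsilon^{-2}D^{2/3})$ rows. □

## 4 Lower Bounds for Linear Projections

Both lower bounds use the same reduction. Suppose there are distributions $\mu_0,\mu_1$ and a number $r>0$ such that, with probability $1-o(1)$, $\|z\|\le r$ under $\mu_0$ and $\|z\|\ge\alpha r$ under $\mu_1$. Suppose also that, for every fixed matrix $S$ with $k$ rows, the two laws of $Sz$ are within $0.1$ in total variation (TV).

Draw $z$ from $\mu_0$ or $\mu_1$ with equal probability, and set $x=-z/r$ and $y=0$. A linear sketch with $k$ rows identifies the distribution with probability at most $0.55$. It therefore cannot solve the $\alpha$-threshold problem.

### 4.1 The Norm $\|\cdot\|_A$

Let $g\sim N(0,I/D)$, and let $J$ be an independent uniform index in $\{1,\dots,N\}$.

**Lemma 6** *For large $D$, there is a regular matrix $A$ such that, for every $S$ with at most $\frac12\log D$ rows, the laws of $S(a_J+g)$ and $S(\sqrt2\,g)$ are within $0.1$ in total variation.*

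***Proof:*** See Appendix A. □

This is a smoothed form of a known fact: all low-dimensional projections of a large Gaussian sample look Gaussian [4].

***Proof of Theorem 1(b):*** Let $\mu_0$ be the law of $\sqrt2\,g$ and $\mu_1$ the law of $a_J+g$. By (7),

$$E\|Ag\|_4^4=\frac3{D^2}\sum_j|a_j|^4=O(R/D)=o(\alpha^{-4}),$$

and $|g|\to1$ in probability. So with probability $1-o(1)$,

$$\|\sqrt2\,g\|_A\le\frac{0.75}{\alpha},\qquad\|a_J+g\|_A\ge|a_J|^2-|\langle a_J,g\rangle|\ge0.75.$$

Lemma 6 and the reduction complete the proof. □

### 4.2 The Norm $\|\cdot\|_T$

For $k\times n$ matrices $S_1,S_2,S_3$, let $T[S_1,S_2,S_3]$ be the $k\times k\times k$ array of values of $T$ on triples of their rows. We write $\|\cdot\|_F$ for the Frobenius norm.

**Lemma 7** *There is a constant $\tau_0>0$ such that, for large $n$, some bounded trilinear form $T$ on $\mathbb R^n$ satisfies $\|T\|_F^2\ge\tau_0n^2$ and*

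$$\|T[S_1,S_2,S_3]\|_F^2\le k^3/n+k \tag{15}$$

*for all $k\le n$ and all $k\times n$ matrices $S_i$ with $\|S_i\|_{op}\le1$.*

***Proof:*** See Appendix B. □

Fix this $T$. Let $T_u$ be the matrix with $v^TT_uw=T(u,v,w)$, so that $\|T_u\|_{op}\le|u|$. Under both distributions, $z_0=\sqrt n$ and each of $u,v,w$ is standard normal.

- Under $\mu_0$, the vectors $u,v,w$ are independent.
- Under $\mu_1$, given $u$, the vectors $v,w$ are standard normal and jointly normal, with $E(vw^T\mid u)=M(u)$. Here $M(u)=T_u/(4\sqrt n)$ if $|u|\le2\sqrt n$, and $M(u)=0$ otherwise. This is a valid covariance because $\|M(u)\|_{op}\le1/2$.

**Lemma 8** *There is a constant $c_1>0$ such that, for large $n$ and every $S$ with at most $c_1n^{2/3}$ rows, the laws of $Sz$ under $\mu_0$ and $\mu_1$ are within $0.1$ in total variation.*

***Proof:*** See Appendix C. We use a second moment argument, as in [2, 17]. □

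***Proof of the lower bound in Theorem 2:*** Under both distributions, $|z|^2/n\to4$ in probability. Under $\mu_0$, $T(u,v,w)$ has mean zero and variance $\|T\|_F^2\le n^2$.

Under $\mu_1$, condition on $u$ with $|u|\le2\sqrt n$, and write $M=M(u)$. Then $T(u,v,w)$ has mean $\|T_u\|_F^2/(4\sqrt n)$ and variance

$$\|T_u\|_F^2+\mathrm{tr}\left(T_uM^TT_uM^T\right)\le2\|T_u\|_F^2\le8n^2.$$

The quadratic form $u\mapsto\|T_u\|_F^2$ has trace $\|T\|_F^2$ and operator norm at most $n$. Its mean is therefore $\|T\|_F^2$, and its variance is at most $2n^3$. Altogether, in probability,

$$\frac{\|z\|_T^4}{n^2}=16+o(1)\ \text{ under }\mu_0,\qquad\frac{\|z\|_T^4}{n^2}\ge16+\frac{\tau_0}4-o(1)\ \text{ under }\mu_1.$$

Choose $\epsilon_0>0$ with $(1+\epsilon_0)^4<1+\tau_0/64$, and apply Lemma 8 and the reduction. □

## 5 Discussions

### 5.1 Extension to Every $p>2$

Fix a real $p>2$ and constants $\alpha,\epsilon$. Then Theorem 1 holds, with the same $A$ and with $O_{p,\alpha,\epsilon}(\log\log D)$ bits, for the norm

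$$\left(|z|^p/(2\alpha)^p+\|Az\|_p^p\right)^{1/p}.$$

This norm is isometric to a subspace of $L_p$.

The lower bound is unchanged, because $E\|Ag\|_p^p=O(ND^{-p/2})=o(1)$. For the sketch, use $\psi(u)=(\max\{|u|-\theta,0\})^{p/2}$ and compare $w_j$ with $|t_j|^{p/2}$. The two cases of Lemma 4 become the following.

- For small noise, the squared error is at most $\min\{|t_j|^p,\ p^2\theta^2|t_j|^{p-2}\}$. The $m$ largest coordinates contribute $O(\theta^{\min\{2,p-2\}})$. The others contribute $O(Rm^{1-p/2})=o(1)$.
- For large noise, the error is $O\left(|t_j|(|u_j|+|t_j|)^{p/2-1}\right)$, and the total contribution is again $O(\eta^2)$.

A small constant $\eta$ then suffices. For $p\le2$ there is no such gap, since stable projections handle every subspace of $L_p$ with $O(\epsilon^{-2})$ rows.

### 5.2 The Exponential Gap Is the Largest Possible

The following converse adapts the Fourier sampling argument of Grolmusz [7]; see also [13].

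**Theorem 3** *If the $\alpha$-threshold problem for a norm has an $s$-bit sketch, then it has a linear sketch with $O(2^s)$ rows.*

***Proof:*** Choose cubes $Q\subset Q'$ such that $Q'$ contains $Q+\{z:\|z\|\le1\}$ and $\mathrm{vol}(Q')\le4\,\mathrm{vol}(Q)$. Fix the random choices. For each message $b$, let $F_b$ be the indicator of the points $x\in Q'$ with sketch $b$. Let $G_b$ be the indicator of the queries $y\in Q$ for which $b$ leads to the answer "near". Averaging over the random choices, define

$$h(z)=\frac1{\mathrm{vol}(Q)}\,E\sum_b\int F_b(y-z)\,G_b(y)\,dy.$$

Then $h(z)\ge2/3$ if $\|z\|\le1$, and $h(z)\le1/3$ if $\|z\|\ge\alpha$. By Plancherel's theorem and the Cauchy–Schwarz inequality, $h(z)=\int e^{2\pi i\langle\xi,z\rangle}q(\xi)\,d\xi$ for every $z$, where

$$\|q\|_{L_1}\le\frac{E\sum_b\|F_b\|_{L_2}\|G_b\|_{L_2}}{\mathrm{vol}(Q)}\le\frac{\sqrt{\mathrm{vol}(Q')\cdot2^s\,\mathrm{vol}(Q)}}{\mathrm{vol}(Q)}\le2^{s/2+1}.$$

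A row $\xi$ drawn with density $|q|/\|q\|_{L_1}$ gives an unbiased estimate of $h(z)$ of modulus $\|q\|_{L_1}$. The average over $O(2^s)$ rows separates the two cases. □

In particular, the size $\log\log D$ in Theorem 1(a) is optimal for fixed $\alpha$ and $\epsilon$.

Theorem 1 also shows that a polynomial loss in the approximation factor, as in [1], cannot be avoided. Take $\epsilon=1$ and $\alpha=(\log D)^\beta$ for a small fixed $\beta>0$. The sketch has $s=\alpha^{4+o(1)}$ bits and factor 2. A linear sketch with factor $\alpha=s^{1/4-o(1)}$ needs $s^{1/(4\beta)-o(1)}$ rows, and this exponent can be made arbitrarily large.

### 5.3 Limitations and Open Problems

Our results concern storage. The decoder in Lemma 3 searches a list of length $2^{O(s)}$, and we do not charge for the shared randomness. The matrix $A$ and the form $T$ are chosen at random.

Two questions remain open. First, our decoder holds the query $y$ in full. We do not know whether similar gaps occur when both vectors are sketched. Second, our theorems do not rule out a conversion of every $s$-bit sketch into a linear sketch with $\mathrm{poly}(s,\log D)$ rows. Theorem 2 shows that such a polynomial would need degree at least $4/3$ in $s$.

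## 6 Conclusion

Powers and margins were introduced in [15] as a simple way to estimate $l_4$ distances. Computed around a shared random center, they can outperform every linear projection on fourth-order norms. The saving can be exponential in the sketch size, which is the most that is possible, and it can also be a power of the dimension. Lower bounds for linear sketches of norms therefore do not, in general, carry over to asymmetric sketches.

## A Proof of Lemma 6

Draw $a_1,\dots,a_N$ independently from $N(0,I/D)$. The first two conditions in (7) hold with probability $1-o(1)$, by Gaussian tail bounds and a union bound. The third follows from the standard estimate $\|A\|_{op}\le\sqrt R+2$, which fails with probability at most $e^{-D/2}$.

Adding rows to $S$ cannot decrease the total variation distance, and only the row space matters. So it suffices to treat $S$ with exactly $k=\lfloor\frac12\log D\rfloor$ orthonormal rows. Put $b_j=\sqrt D\,Sa_j$. After scaling by $\sqrt D$, the distance to be bounded is

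$$f(S)=\mathrm{TV}\left(\frac1N\sum_{j=1}^NN(b_j,I_k),\ N(0,2I_k)\right).$$

*A fixed $S$.* The $b_j$ are independent standard normal vectors. Let $\varphi_\nu$ denote the density of $N(0,\nu I_k)$. Then $E\,\varphi_1(v-b_j)=\varphi_2(v)$, and a Gaussian integral gives

$$\int\frac{E\,\varphi_1(v-b_j)^2}{\varphi_2(v)}\,dv=2^k.$$

The expected $\chi^2$ divergence of the mixture from $N(0,2I_k)$ is therefore at most $2^k/N$. Hence $Ef(S)\le\frac12\sqrt{2^k/N}\le D^{-1/4}$.

Changing one row $a_j$ changes $f(S)$ by at most $1/N$. By McDiarmid's inequality,

$$\Pr\left(f(S)>D^{-1/4}+0.01\right)\le e^{-N/5000}. \tag{16}$$

*All $S$ at once.* The matrices with $k$ orthonormal rows have a $0.01$-net in Frobenius norm of size at most $(1+200\sqrt k)^{kD}$. The logarithm of this size is $O(D\log D\log\log D)=o(N)$. By (16), with probability $1-o(1)$ we have $f\le D^{-1/4}+0.01$ on the whole net.

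Finally, $\mathrm{TV}(N(b,I),N(b',I))\le|b-b'|/2$. For regular $A$, this gives

$$|f(S)-f(S')|\le\frac{\sqrt D}{2N}\sum_j|(S-S')a_j|\le\frac12\sqrt{\frac DN}\,\|A\|_{op}\|S-S'\|_F\le\frac32\|S-S'\|_F.$$

Thus $f(S)\le D^{-1/4}+0.025\le0.1$ for every $S$. □

## B Proof of Lemma 7

Let $\Gamma$ be an $n\times n\times n$ array of independent standard normal variables. Fix $k$, and consider

$$\langle\Gamma[S_1,S_2,S_3],W\rangle,\qquad\|S_i\|_{op}\le1,\quad\|W\|_F\le1.$$

This expression is linear in each of its four arguments. Its supremum is therefore at most twice its maximum over $1/8$-nets of the four unit balls. The product of the nets has at most $17^{k^3+3kn}$ elements, and each value is a centered normal variable with variance at most 1. Hence there is an absolute constant $C_0$ such that

$$\sup_{S_1,S_2,S_3}\|\Gamma[S_1,S_2,S_3]\|_F\le C_0\sqrt{k^3+kn}$$

except with probability $e^{-kn}$.

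With probability $1-o(1)$, this holds for all $k\le n$, and also $\|\Gamma\|_F^2\ge n^3/2$. Take $T=\Gamma/(C_0\sqrt{2n})$ and $\tau_0=1/(4C_0^2)$. Then (15) holds, and the case $k=1$ of the last display shows that $T$ is bounded. □

## C Proof of Lemma 8

Let $k=\lfloor c_1n^{2/3}\rfloor$. Since $z_0$ is constant, $Sz$ is a function of $(S_1u,S_2v,S_3w)$ for some $k\times n$ matrices $S_i$ with orthonormal rows. It suffices to compare the two laws of this triple. Define

$$\delta=\frac{k^3}{n^2}+\frac kn,\qquad B(u)=\frac{S_2T_uS_3^T}{4\sqrt n}=\sum_{i=1}^nu_iB_i,\qquad H_{ij}=\mathrm{tr}(B_iB_j^T),\qquad\Pi=S_1^TS_1.$$

For small $c_1$ and large $n$, we may assume $\delta\le1/32$.

*Bounds on $H$.* The matrix $H$ is positive semidefinite, and $u^THu=\|B(u)\|_F^2\le k|u|^2/n$. Thus $\|H\|_{op}\le k/n$. Each of the $k^2$ entries of $B(u)$ is a linear function of $u$ with squared norm at most $1/n$, so $\mathrm{tr}(H)\le k^2/n$. Together with (15), this gives

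$$\|H\|_F^2\le\delta,\qquad\mathrm{tr}(\Pi H)=\frac{\|T[S_1,S_2,S_3]\|_F^2}{16n}\le\delta. \tag{17}$$

*A typical event.* For a unit vector $e$, each of the $k$ coordinates of $B(u)^Te$ is a linear function of $u$ with squared norm at most $1/n$. Hence $\sum_iB_iB_i^T\preceq(k/n)I$, and likewise $\sum_iB_i^TB_i\preceq(k/n)I$. By the formula for Gaussian fourth moments,

$$E\|B(u)^TB(u)\|_F^2=\Big\|\sum_iB_iB_i^T\Big\|_F^2+\Big\|\sum_iB_i^TB_i\Big\|_F^2+\sum_{i,j}\mathrm{tr}\left(B_iB_j^TB_iB_j^T\right).$$

The last sum is at most $\sum_{i,j}\|B_iB_j^T\|_F^2$, which equals the middle term. So the expectation is at most $3k(k/n)^2\le3\delta$. The set

$$\mathcal E=\left\{u:\ |u|\le2\sqrt n,\ \ \|B(u)^TB(u)\|_F^2\le\sqrt\delta\right\}$$

therefore has $\Pr(u\notin\mathcal E)\le3\sqrt\delta+o(1)$.

*Likelihood ratios.* Under $\mu_0$, the pair $(S_2v,S_3w)$ is $N(0,I_{2k})$ and independent of $u$. Under $\mu_1$, given $u\in\mathcal E$, it is $N(0,\Sigma_u)$ with

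$$\Sigma_u=\begin{pmatrix}I&B(u)\\B(u)^T&I\end{pmatrix}.$$

Let $\ell_u$ be the ratio of these two densities, and let $E_0$ denote expectation under $\mu_0$. For $u,u'\in\mathcal E$, the matrices $B(u)$ and $B(u')$ have operator norm at most $1/2$. The Gaussian integral then converges and gives

$$E_0(\ell_u\ell_{u'})=\det\left(\Sigma_u+\Sigma_{u'}-\Sigma_u\Sigma_{u'}\right)^{-1/2}=\det\left(I-B(u)B(u')^T\right)^{-1}.$$

For a real square matrix $X$ with $\|X\|_F\le1/2$, expanding the logarithm shows that

$$\det(I-X)^{-1}\le\exp\left(\mathrm{tr}(X)+\|X\|_F^2\right). \tag{18}$$

Take $X=B(u)B(u')^T$. Then $\mathrm{tr}(X)=u^THu'$ and

$$\|X\|_F^2\le\|B(u)^TB(u)\|_F\,\|B(u')^TB(u')\|_F\le\sqrt\delta.$$

Consequently,

$$E_0(\ell_u\ell_{u'})\le\exp\left(u^THu'+\sqrt\delta\right)\qquad\text{for }u,u'\in\mathcal E. \tag{19}$$

*The second moment.* The vector $S_1u$ has the same law under both distributions. So the likelihood ratio of the whole triple is at least

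$$L=E_u\left(\mathbf 1_{\mathcal E}(u)\,\ell_u\mid S_1u\right),$$

where the average is over $u$ only. We have $E_0(L)=\Pr(u\in\mathcal E)$.

Let $u,u'$ be conditionally independent copies given $S_1u$. They are jointly normal with covariance $\begin{pmatrix}I&\Pi\\\Pi&I\end{pmatrix}$, whose operator norm is at most 2. Hence $u^THu'$ has the law of $g^TKg$, where $g$ is standard normal and $K$ is symmetric. By (17),

$$\mathrm{tr}(K)=\mathrm{tr}(\Pi H)\le\delta,\qquad\|K\|_F^2\le2\|H\|_F^2\le2\delta.$$

Since $\|2K\|_F\le1/2$, (18) gives $E\,e^{u^THu'}=\det(I-2K)^{-1/2}\le e^{5\delta}$. With (19), we obtain $E_0(L^2)\le e^{\sqrt\delta+5\delta}$.

The total variation distance is therefore at most

$$E_0\max\{1-L,0\}\le\sqrt{E_0(L-1)^2}\le\sqrt{e^{\sqrt\delta+5\delta}-1+6\sqrt\delta+o(1)}.$$

Since $\delta\le c_1^3+o(1)$, this is below $0.1$ when $c_1$ is a small enough constant. □
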